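# On the Tightness of Cycle Relaxations for Higher-Order Submodular Energies with Pairwise Supermodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary energies that add supermodular pairwise terms to a sum of arbitrary submodular terms, each on at most $r$ variables. The lower bound from dual decomposition can be arbitrarily loose for such energies, and the usual remedy is to add cycle inequalities. We determine, up to a constant factor, what this remedy achieves. With $k$ supermodular edges, the cycle relaxation always closes an $\Omega(1/(\log k\sqrt{\log r}))$ fraction of the duality gap. This is optimal for all $k$ and $r$, even when the supermodular edges form a matching. Adding a semidefinite constraint gives an $O(\sqrt{\log k\log r})$-approximation for nonnegative energies given by tables, whereas approximating each term by a pairwise one loses a factor of order $r^2$. The upper bounds follow from a sharp strengthening of Jensen's inequality for the Lovász extension. The same inequality shows that the multicommodity flow-cut gap of networks with arbitrary symmetric submodular capacities is $\Theta(\log k\sqrt{\log r})$.

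## 1 Introduction

A sum of submodular functions can be minimized in polynomial time, whatever the order of its terms. This is a main reason for the use of higher-order potentials in machine learning and computer vision. Submodular terms can only express attraction, however, and many models also need repulsion. In image segmentation, for example, pixels in one superpixel should agree, while pixels on opposite sides of a detected contour should differ.

Kawahara, Iyer and Bilmes [14] proposed adding a tree of supermodular pairwise terms to a submodular function, and they also considered general graphs. They proved NP-hardness and gave algorithms that bracket the optimum between an upper and a lower bound. Their guarantee for minimization is a factor $n$, the number of variables, and it requires a monotone submodular part. This excludes the smoothness potentials used in segmentation. It is therefore natural to ask how tight a relaxation of such a model can be guaranteed to be.

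For pairwise models this is well studied. The basic relaxation is tightened by cycle inequalities [4, 23]. For Min UnCut these give a factor $O(\log n)$ [13], and a semidefinite constraint gives $O(\sqrt{\log n})$ for all nonnegative pairwise energies [1, 3]. Higher-order terms can be coupled to the rest of a model through their pairwise marginals [20], but the guarantees do not carry over. Some submodular functions of four variables have no graph representation, even with auxiliary variables [25]. Approximating a term on $r$ variables by a directed cut function can cost a factor $r^2/4$ [10], so that route gives only $O(r^2\sqrt{\log n})$. For related cut problems, metric rounding has been extended to the polymatroidal subclass, using its monotone structure [8, 9].

Our main result is that pairwise marginals control *every* submodular term up to a factor $\Theta(\sqrt{\log r})$. From it we obtain the exact order $\Theta(\log k\sqrt{\log r})$ of the integrality gap of the cycle relaxation, and an $O(\sqrt{\log k\log r})$-approximation algorithm. Neither bound depends on $n$. We assume no monotonicity or symmetry. If energies are measured from the dual decomposition bound, we do not need nonnegativity either.

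Section 2 formulates the problem and proves the lower bound. Section 3 states the main inequality and develops the rounding algorithm. Section 4 applies the inequality to flows and cuts, and Section 5 concludes. The inequality itself is derived in Appendix A.

**Notations and Preliminaries:** Let $f:2^{\mathcal U}\to\mathbb R$ be submodular. Its Lovász extension $\hat f:\mathbb R^{\mathcal U}\to\mathbb R$ is convex [19]. For $y\in[0,1]^{\mathcal U}$,
$$\hat f(y)=\int_0^1 f(\{i:y_i>\theta\})\,d\theta ,$$
and this is the least expected value of $f$ over random sets with mean $y$. If $f(\emptyset)=f(\mathcal U)=0$, the formula holds for all $y$ with the integral taken over $\mathbb R$. In that case $\hat f$ is positively homogeneous, is unchanged by adding a constant to all coordinates, and satisfies
$$\hat f(y\vee y')+\hat f(y\wedge y')\le \hat f(y)+\hat f(y'). \tag{1}$$

We write $e_S$ for the characteristic vector of $S$, and $\delta_S(i,j)=|e_S(i)-e_S(j)|$. Nonnegative weights $a=(a_S)$ define a metric $d_a=\sum_S a_S\delta_S$. Metrics may vanish on distinct points. In asymptotic bounds, $\log k$ means $\log(k+1)$.

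## 2 Higher-Order Energies with Pairwise Supermodularity

We consider minimizing, over $\sigma\in\{\pm1\}^{\mathcal V}$,
$$E(\sigma)=\sum_c f_c\big(\{i\in\mathcal V_c: s_{ci}\sigma_i=1\}\big). \tag{2}$$
Each $f_c$ is submodular, each scope $\mathcal V_c$ has at most $r$ variables, and the signs $s_{ci}\in\{\pm1\}$ are given. A variable is a *terminal* if it has sign $-1$ in some term. Let $\mathcal T$ be the set of terminals. We assume $|\mathcal T|\le k$, where $k\ge1$ and $r\ge2$.

A supermodular pairwise term becomes submodular when one argument is negated. So (2) includes the models of [14], on trees and on general graphs, with $k$ the number of supermodular edges. In fact $k$ can be the size of any vertex cover of these edges.

**Dual Decomposition (DD).** Define the convex extension and its minimum by
$$\hat E(y)=\sum_c\hat f_c\Big(\big(\tfrac{1+s_{ci}y_i}{2}\big)_{i\in\mathcal V_c}\Big),\qquad L_{\rm DD}=\min_{y\in[-1,1]^{\mathcal V}}\hat E(y).$$
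This is the relaxation in which the terms agree on single-variable marginals. For a supermodular forest it equals the dual decomposition bound of [14], because Lovász extensions add and consistent edge distributions on a forest can be glued together. A triangle with two attractive edges and one repulsive edge already has $L_{\rm DD}=0$ and positive minimum energy.

**Cycle Relaxation.** Each variable $i$ has two *literals*, $i$ and $-i$. A feasible solution consists of distributions $\mu_c$ on $\{\pm1\}^{\mathcal V_c}$, a vector $x\in[-1,1]^{\mathcal V}$, and a metric $d$ on the literals. The constraints are
$$d(u,v)=d(-u,-v)=1-d(u,-v)\quad\text{for all literals }u,v,$$
$$\mathbb E_{\mu_c}\sigma_i=x_i,\qquad \Pr\nolimits_{\mu_c}[\sigma_i\ne\sigma_j]=d(i,j)\quad\text{for all }c\text{ and }i,j\in\mathcal V_c .$$
The value of a solution is the sum of the expected values of the terms. The triangle inequalities for $d$ are the usual compact form of the cycle inequalities. We put $x_{-i}=-x_i$.

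Let $L_{\rm LP}$ be the optimal value. Let $L_{\rm SDP}$ be the optimal value when the matrix $(1-2d(i,j))_{i,j\in\mathcal V}$ must also be positive semidefinite. Then
$$L_{\rm DD}\le L_{\rm LP}\le L_{\rm SDP}\le E^*:=\min_\sigma E(\sigma).$$

We first show that higher-order terms weaken the cycle relaxation. The obstruction is the connectivity function of a Reed–Muller code.

**Lemma 1.** *Let $m$ be odd and $N=2^m$. There are a symmetric submodular function $\lambda$ on $\mathbb F_2^m$ with $\lambda(\emptyset)=0$, and a set $B$ of size $N/2$, such that*

- *(i) $\lambda(S)\ge\big|\,|S\cap B|-|S\setminus B|\,\big|$ for all $S$;*
- *(ii) $\lambda(S)\le N/(2\sqrt m)$ for every affine hyperplane $S$.*

*Proof.* Write $m=2q+1$. Let $\rho(S)$ be the dimension of the space of restrictions to $S$ of polynomials of degree at most $q$. This is the rank function of a matroid of rank $N/2$. Put $\lambda(S)=\rho(S)+\rho(\bar S)-N/2$.

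Let $B$ consist of the points of Hamming weight at most $q$. The evaluation matrix of the monomials on $B$ is unitriangular, so $B$ is a basis. Its complement is a translate of $B$, so it is also a basis. Hence $\rho(S)\ge|S\cap B|$ and $\rho(\bar S)\ge N/2-|S\setminus B|$. These bounds, and the same bounds with $B$ and $\bar B$ exchanged, give (i).

A hyperplane has rank $\sum_{j\le q}\binom{2q}{j}=\frac12\big(4^q+\binom{2q}{q}\big)$. Its value is therefore $\binom{2q}{q}\le4^q/\sqrt{2q+1}$, which is (ii). □

**Theorem 2.** *For all $k\ge1$ and $r\ge2$ there is an instance of (2) with nonnegative terms such that $L_{\rm DD}=0$, $E^*>0$, and*
$$E^*\ge\Omega\big(\log k\sqrt{\log r}\big)\,L_{\rm LP}.$$
*Its non-submodular terms are pairwise and form a matching. Any two scopes share at most one variable.*

*Proof.* We start from a graph $H$ with at most $k$ vertices, $M$ edges and girth $g=\Omega(\log k)$. Its edges carry signs, and every labeling violates at least $M/4$ of the constraints $\sigma_u=s_{uv}\sigma_v$. For large $k$, take a 12-regular graph of logarithmic girth [12] with random signs. By Hoeffding's inequality, the signs fail with probability at most $2^{M/6}e^{-M/8}<1$. For bounded $k$, take one vertex with a negative loop, so that $g=1$.

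*The instance.* Let $m$ be the largest odd integer with $N=2^m\le r$, and let $h=\lceil\sqrt m\rceil$. A *block* is a set of $N$ new variables carrying the term $\lambda$. A *link* between two variables consists of $h$ blocks and the following attractive edges, each costing 1 when its ends differ:

- edges from the first variable to all of $B$ in block 1;
- a perfect matching from $\bar B$ in each block to $B$ in the next;
- edges from all of $\bar B$ in block $h$ to the second variable.

If the two ends have different labels, the link costs at least $N/2$. To see this, count the variables labeled $+1$ in each successive half-block, and count each end as $0$ or $N/2$. By Lemma 1(i), each stage costs at least the change in this count.

For each vertex $v$ of $H$, create variables $v^+$ and $v^-$, with a repulsive edge costing $MN$ when they agree. For each edge $uv$ of sign $s$, create a link between $u^+$ and $v^s$. Then $E^*\ge MN/8$. Also $\hat E(0)=0$, so $L_{\rm DD}=0$.

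*The fractional solution.* Put $\omega=1/(g(h+2))$. Give length $\omega$ to all pairs inside a block and to the edges at the two ends of each link. Give length 0 to the matching edges and the repulsive edges.

Form a graph on the literals with these lengths. An attractive or block pair $\{i,j\}$ joins $i$ to $j$ and $-i$ to $-j$. A repulsive pair joins $i$ to $-j$ and $-i$ to $j$. Let $D$ be the shortest-path distance. Every edge is a shortest path, since the ends of an edge of length $\omega$ are not joined by a path of length 0.

A path from $u$ to $-u$ projects to a closed walk with an odd number of repulsive edges. Such a walk traverses all the links of some cycle of $H$. Hence $D(u,-u)\ge g(h+2)\omega=1$. Define
$$d(u,v)=\tfrac12-\big(\tfrac12-D(u,v)\big)_++\big(\tfrac12-D(u,-v)\big)_+ .$$
The two positive parts are never both nonzero. It follows that $d(u,\cdot)$ is 1-Lipschitz for $D$, and that $d=D$ wherever either is below $\frac12$. This gives $d(u,w)\le d(u,v)+d(v,w)$ when a term on the right is below $\frac12$, and the inequality is trivial otherwise. So $d$ is a feasible metric.

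Take $x=0$, which together with $d$ determines the distributions on the edges. On each block, use a uniformly random affine function with probability $2\omega$, and a uniformly random constant otherwise. Any two variables of the block then differ with probability $\omega$, as required.

By Lemma 1(ii), a block costs at most $\omega N/\sqrt m$. A link therefore costs at most $\omega N(1+h/\sqrt m)\le3\omega N$, and the repulsive edges cost nothing. Thus $L_{\rm LP}\le3\omega MN$, and $E^*\ge\frac1{24}g(h+2)L_{\rm LP}$. □

## 3 Optimization

We now match Theorem 2. The rounding moves the marginals $x$ in a direction that is Lipschitz for $d$, and labels the terminals that end up far from zero. Subsection 3.1 shows that such a move costs nothing on average over its two signs. Subsection 3.2 shows how to repeat it with only a constant-factor loss. Subsection 3.3 gives the algorithm.

### 3.1 A Second-Order Jensen Inequality

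**Theorem 3.** *Let $f$ be submodular on a set of at most $r$ elements, and put $K=200\sqrt{\ln r}$. Let $\mu$ be a probability distribution on subsets, with mean $y=\sum_S\mu_Se_S$. If $|\phi_i-\phi_j|\le d_\mu(i,j)$ for all $i,j$, then*
$$\tfrac12\hat f(y+\phi/K)+\tfrac12\hat f(y-\phi/K)\le\mathbb E_{S\sim\mu}f(S). \tag{3}$$

The proof is in Appendix A. For $\phi=0$ this is Jensen's inequality. The point is that $\phi$ need not lie in the span of the sets that $\mu$ uses, so convexity alone cannot give (3).

The order of $K$ is optimal. In Lemma 1, let $\mu$ be the support of a random affine function and let $\phi=e_B/2$. The left side of (3) is then at least $N/(4K)$, and the right side is at most $N/(2\sqrt m)$. So $K\ge\sqrt m/2$ is necessary.

### 3.2 Combining Partial Labelings

A *partial labeling* is a vector with entries in $\{0,\pm1\}$. We use three operations:

- $z\circ z'$ agrees with $z$ where $z$ is nonzero, and with $z'$ elsewhere;
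- $z\sqcap z'$ keeps the entries on which $z$ and $z'$ agree, and is zero elsewhere;
- $[y]_\theta$ has entry $\operatorname{sign}(y_i)$ if $|y_i|>\theta$, and zero otherwise.

Pairing the thresholds $(1+\theta)/2$ and $(1-\theta)/2$ in each Lovász extension gives $\hat E(y)=\int_0^1\hat E([y]_\theta)\,d\theta$ on $[-1,1]^{\mathcal V}$. This is the bisubmodular structure that underlies roof duality [16].

For $w\in[-1,1]^{\mathcal T}$, define
$$G(w)=\min\{\hat E(y):y\in[-1,1]^{\mathcal V},\ y_{\mathcal T}=w\}-L_{\rm DD}.$$
This function is convex and nonnegative, and
$$G(w)=\int_0^1G([w]_\theta)\,d\theta. \tag{4}$$
Here "$\le$" is convexity, and "$\ge$" follows by thresholding a minimizing $y$.

Once the terminals are labeled by $\sigma$, the remaining energy is submodular. So $G(\sigma)+L_{\rm DD}$ is the energy of the best completion of $\sigma$, and this completion can be found in polynomial time.

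The next lemma combines repeated partial labeling, as in [15], with a signed form of the random-subset lemma of [6].

**Lemma 4.** *(i) Any partial labelings of $\mathcal T$ satisfy $G(z\circ z')\le2G(z)+G(z')$.*

*(ii) Let $z$ be a random partial labeling of $\mathcal T$, and let $p\in(0,1]$. Suppose each coordinate is either a fixed nonzero value or takes each of the values $\pm1$ with probability at least $p$. Let $\sigma=z^1\circ z^2\circ\cdots$, where the $z^j$ are independent copies of $z$. Then $\mathbb E\,G(\sigma)\le\mathbb E\,G(z)/p$.*

*Proof.* Put $w=(2z+z')/3$. Then $[w]_\theta=z\circ z'$ for $\theta<\frac13$. By (4) and convexity, $\frac13G(z\circ z')\le G(w)\le\frac23G(z)+\frac13G(z')$. This proves (i).

For (ii), note that $\sigma$ almost surely has no zero entry. Take $z$ independent of $\sigma$, and $z'=\sigma$. Then also $[w]_\theta=z\sqcap\sigma$ for $\frac13<\theta<1$, so
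$$G(z\circ\sigma)+2G(z\sqcap\sigma)\le2G(z)+G(\sigma).$$
Since $z\circ\sigma$ and $\sigma$ have the same law, we get $\mathbb E\,G(z\sqcap\sigma)\le\mathbb E\,G(z)$.

For fixed $\sigma$, the vector $\mathbb E_z[z\sqcap\sigma]$ has the signs of $\sigma$, and all its entries have magnitude at least $p$. Convexity and (4) give $\mathbb E_zG(z\sqcap\sigma)\ge p\,G(\sigma)$. □

### 3.3 Cycle Relaxation with Rounding (CR)

We use two published facts. For every metric $d$ on at most $2k$ points, one can sample in polynomial time a set $Z$ such that
$$\Pr[\,u\in Z\text{ and }d(v,Z)\ge\Delta\,]\ge p\qquad\text{whenever }d(u,v)\ge1. \tag{5}$$
Here $p>0$ is an absolute constant, and $\Delta\le1$ can be chosen as follows.

- For any metric, $\Delta=\Omega(1/\log k)$. There is a random partition into clusters of diameter at most $\frac12$ in which each ball of radius $\Delta$ is uncut with probability at least $\frac12$ [5]. Take a uniformly random union of its clusters.
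- If $d$ has negative type, meaning that it is a squared Euclidean distance, then $\Delta=\Omega(1/\sqrt{\log k})$. This is [2, Theorem 3.1], which builds on [3].

The semidefinite constraint makes $d$ a metric of negative type.

Apply (5) to the literals of the terminals, and put $A=\{u\in Z:d(-u,Z)\ge\Delta\}$. Since $d(u,-u)=1$, each terminal literal lies in $A$ with probability at least $p$. For every literal $u$, let $\chi(u)$ be the number
$$\big(\tfrac\Delta2-d(u,A)\big)_+-\big(\tfrac\Delta2-d(-u,A)\big)_+\quad\text{clipped to }\ [-(1-|x_u|),\,1-|x_u|]. \tag{6}$$
We also regard $\chi$ as a vector indexed by $\mathcal V$.

> **Algorithm 1** Cycle relaxation with rounding (CR).
>
> **Input:** a feasible solution $(\mu,x,d)$. **Output:** a labeling $\sigma$.
>
> 1. Set $\eta=\Delta/(8K)$. Draw $\theta_0$ uniformly from $(0,\eta)$, and set $\sigma\leftarrow[x_{\mathcal T}]_{\theta_0}$.
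> 2. While some terminal is unlabeled: sample $Z$, compute $\chi$ by (6), draw $\theta$ uniformly from $(0,2\eta)$, and set $\sigma\leftarrow\sigma\circ[(x+\chi/K)_{\mathcal T}]_\theta$.
> 3. Label the other variables by submodular minimization.

**Theorem 5.** *Given a feasible solution of value $L$, Algorithm 1 runs in expected polynomial time and returns $\sigma$ with*
$$\mathbb E\,E(\sigma)-L_{\rm DD}\le\frac{24K}{p\Delta}\,(L-L_{\rm DD}).$$
*In particular, every instance of (2) satisfies*
$$E^*-L_{\rm DD}\le O\big(\log k\sqrt{\log r}\big)\,(L_{\rm LP}-L_{\rm DD}),$$
$$E^*-L_{\rm DD}\le O\big(\sqrt{\log k\log r}\big)\,(L_{\rm SDP}-L_{\rm DD}).$$

*Proof.* Put $\Gamma=L-L_{\rm DD}$. Jensen's inequality gives $G(x_{\mathcal T})\le\Gamma$.

The function $\chi$ is odd, and the clipping ensures $x\pm\chi/K\in[-1,1]^{\mathcal V}$. The unclipped expression in (6) is 2-Lipschitz for $d$. On the literals of any one term we also have $|x_u-x_v|\le2d(u,v)$. Hence $\chi$ is 2-Lipschitz there, being a median of three 2-Lipschitz functions.

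Fix a term $c$, and let $u_i$ be the literal $s_{ci}\,i$. Under $\mu_c$, the argument of $f_c$ contains $i$ with probability $(1+x_{u_i})/2$. It separates $i$ from $j$ with probability $d(u_i,u_j)$. Apply Theorem 3 with $\phi_i=\chi(u_i)/2$, and sum over the terms:
$$\tfrac12\hat E(x+\chi/K)+\tfrac12\hat E(x-\chi/K)\le L.$$
Both values of $\hat E$ are at least $L_{\rm DD}$, so $G((x+\chi/K)_{\mathcal T})\le2\Gamma$.

Let $z=[x_{\mathcal T}]_{\theta_0}\circ[(x+\chi/K)_{\mathcal T}]_\theta$. By (4) and Lemma 4(i),
$$\mathbb E\,G(z)\le2\cdot\frac{\Gamma}{\eta}+\frac{2\Gamma}{2\eta}=\frac{24K}{\Delta}\,\Gamma .$$

Now condition on $\theta_0$. The terminals labeled in Step 1 have fixed values in $z$. Let $u$ be a literal of any other terminal, so that $|x_u|<\eta$. If $u\in A$, then $\chi(u)=\Delta/2$, and therefore $x_u+\chi(u)/K>3\eta>\theta$. So this terminal takes each label with probability at least $p$.

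Step 2 computes the composition of independent copies of $z$, and it ends after $O(\log k)$ rounds in expectation. Applying Lemma 4(ii) and averaging over $\theta_0$ completes the proof. □

**Corollary 6.** *For energies (2) with nonnegative terms, the worst-case integrality gap of the cycle relaxation is $\Theta(\log k\sqrt{\log r})$. If the terms are given by tables, then for every $\varepsilon>0$ a labeling of expected energy at most $O(\sqrt{\log k\log r})\,E^*+\varepsilon$ can be found in expected time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Here $L_{\rm DD}\ge0$, so Theorem 5 gives $\mathbb E\,E(\sigma)\le24KL/(p\Delta)$. Theorem 2 gives the matching lower bound. The semidefinite program has size polynomial in that of the tables, and $\varepsilon$ accounts for solving it to finite precision. □

## 4 Arbitrary Symmetric Submodular Capacities

In this section, all submodular functions are symmetric and vanish on the empty set. For such an $f$ on at most $r$ elements and any nonnegative weights $a$, Theorem 3 gives
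$$|\phi_i-\phi_j|\le d_a(i,j)\ \text{ for all }i,j\quad\Longrightarrow\quad\hat f(\phi)\le K\sum_Sa_Sf(S). \tag{7}$$
To see this, normalize $a$ to a distribution and complement the random set with probability $\frac12$. The mean is then constant, and $\hat f(-\phi)=\hat f(\phi)$.

Say that a graph with weights $w\ge0$ *fits under* $f$ if $\operatorname{cut}_w(S)\le f(S)$ for all $S$. A single graph approximates $f$ only within a factor $\Theta(r)$ in the worst case [10]. The upper envelope of all graphs that fit under $f$ is much closer.

**Corollary 7.** *For every set $R$, some graph that fits under $f$ has $\operatorname{cut}_w(R)\ge f(R)/K$. The order of $K$ is optimal.*

*Proof.* By linear programming duality, the largest value of $\operatorname{cut}_w(R)$ is $\min\{\sum_Sa_Sf(S):a\ge0,\ d_a\ge\delta_R\}$. Apply (7) with $\phi=e_R$.

For optimality, let $w$ fit under the function $\lambda$ of Lemma 1. A random affine function cuts half of the total weight in expectation. So the total weight is at most $N/\sqrt m$, whereas $\lambda(B)\ge N/2$. □

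The closest earlier result we know is Razborov's linear bound on submodular complexity measures [21]. Combined with sampling, his argument can be adapted to give Corollary 7 with a factor $O(\log r)$.

Now consider a hypergraph whose hyperedges have size at most $r$ and carry capacities $f_c$. Suppose $k$ pairs of vertices have demands $q_{st}$. The demands are *routable* if there are graphs $w_c$ fitting under $f_c$ such that $\sum_cw_c$ supports a multicommodity flow meeting them. A necessary condition is the *cut condition*: for every $S$, the demand separated by $S$ is at most $\sum_cf_c(S\cap\mathcal V_c)$. For graphs and undirected polymatroidal networks, the corresponding flow-cut gap is $\Theta(\log k)$ [8, 17, 18].

**Theorem 8.** *Under the cut condition, an $\Omega(1/(\log k\sqrt{\log r}))$ fraction of all demands is simultaneously routable. This is optimal up to a constant factor.*

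*Proof.* By duality, the largest routable fraction is the minimum of $\sum_{c,S}a^c_Sf_c(S)$. The minimum is over weights $a^c\ge0$ and metrics $d$ with $d\le d_{a^c}$ on each $\mathcal V_c$ and $\sum q_{st}d(s,t)\ge1$.

By [18], there is a random function $\phi$, always 1-Lipschitz for $d$, with $\mathbb E|\phi_s-\phi_t|\ge\Omega(d(s,t)/\log k)$ on the demand pairs. Integrate the cut condition over the level sets of $\phi$, and use (7):
$$\sum q_{st}|\phi_s-\phi_t|\le\sum_c\hat f_c(\phi)\le K\sum_{c,S}a^c_Sf_c(S).$$
Taking expectations proves the first claim.

For optimality, take a unit-capacity graph with flow-cut gap $\Omega(\log k)$ [17]. Replace each edge by a link from Theorem 2, and multiply the demands by $N/2$. The cut condition is preserved. Flow through a link must cross its first block, so by the proof of Corollary 7 it is at most $N/\sqrt m$. The gap therefore grows by a factor of at least $\sqrt m/2$. □

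## 5 Conclusions

We have determined the worst-case tightness of the cycle relaxation for submodular energies with supermodular edges. The edges contribute a factor $\log k$, the order of the potentials contributes a factor $\sqrt{\log r}$, and the product is attained even for a matching.

Two limitations remain. We have not shown that the semidefinite guarantee is optimal. Also, solving either relaxation uses the tables of the terms, which have up to $2^r$ entries. Value-oracle lower bounds for related cut problems [24] suggest that some such access is needed for logarithmic guarantees.

## A Derivation of Inequality (3)

We let the weights of $\mu$ diffuse until at most one set survives. Along the way, we replace $\phi$ by a smoothed function that is Lipschitz for the current metric. Submodularity allows the second-order gain from the diffusion to pay for the drift of this function, pair by pair.

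The pairwise comparison is the mechanism behind the Sudakov–Fernique inequality; see [7], which also uses soft-max smoothing. Evolving a measure as a martingale is in the spirit of stochastic localization [11]. The facts from stochastic calculus that we use are standard [22].

**Normalization.** We may assume that the ground set $\mathcal U$ has exactly $r\ge2$ elements, since the claim is trivial for one element and $K$ increases with $r$. Put $\ell=\ln r$.

Inequality (3) is unchanged by adding an affine function to $f$. Subtract $f(\emptyset)$ and the greedy subgradient of $\hat f$ at $y$. Then
$$f\ge0,\qquad f(\emptyset)=f(\mathcal U)=0,\qquad\hat f(y)=0.$$
Write $F(a)=\sum_Sa_Sf(S)$ and $X(a)=\sum_Sa_Se_S$. Let $\epsilon=1/(50\sqrt\ell)$, so that $8\epsilon\le\frac12$. Let $\xi$ be uniform on $[-\epsilon,\epsilon]$. We will prove
$$\mathbb E_\xi\,\hat f(y+\xi\phi)\le2F(\mu). \tag{8}$$

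This suffices. Jensen's inequality, conditioned on the sign of $\xi$, bounds the average of $\hat f(y\pm\epsilon\phi/2)$ by $2F(\mu)$. Since $\hat f(y)=0$, convexity then bounds the average of $\hat f(y\pm\epsilon\phi/4)$ by $F(\mu)$. Finally, $\epsilon/4=1/K$.

**The diffusion.** Let $a_S(t)$, for $S\subseteq\mathcal U$, be independent Feller diffusions:
$$da_S=\sqrt{a_S}\,dW_S,\qquad a_S(0)=\mu_S .$$
Each is a nonnegative continuous martingale, and
$$\Pr[a_S(t)>0]=1-e^{-2\mu_S/t}\le2\mu_S/t. \tag{9}$$

For each pair $e$ with $d_\mu(e)>0$, put $t_e=d_\mu(e)/(6\ell)$. Say that $e$ *collapses* at time $t$ if $t\le t_e$ and $d_{a(t)}(e)\le d_\mu(e)/4$. Let $\tau$ be the first time at which some pair collapses, or $\infty$ if none does. Then $\tau>0$, and for $t<\tau$,
$$d_\mu(i,j)\le4d_{a(t)}(i,j)+6\ell t\qquad\text{for all }i,j. \tag{10}$$

Define
$$\psi_i(a,t)=-t\ln\sum_{z\in\mathcal U}\exp\Big(-\frac{\phi_z+8d_a(i,z)}{t}\Big),\qquad U(a,t)=\mathbb E_\xi\,\hat f\big(X(a)+\xi\psi(a,t)\big).$$
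The function $\psi_i$ extends continuously to $t=0$ as $\min_z(\phi_z+8d_a(i,z))$. Thus $\psi(\mu,0)=\phi$, and the left side of (8) is $U(\mu,0)$. The triangle inequality gives
$$|\psi_i-\psi_j|\le8d_a(i,j). \tag{11}$$

**Step 1: the drift of $\psi$.** Write $\partial_S=\partial/\partial a_S$, and let $\mathcal L=\partial_t+\frac12\sum_Sa_S\partial_S^2$ be the generator. Fix $i$. Let $\pi$ be the distribution on $z$ proportional to the summands in $\psi_i$, and let $H(\pi)\in[0,\ell]$ be its entropy. Differentiation gives
$$\partial_t\psi_i=-H(\pi),\qquad\partial_S\psi_i=8\,\mathbb E_\pi\delta_S(i,z)\in[0,8],\qquad\partial_S^2\psi_i=-\frac{64}{t}\operatorname{Var}_\pi\delta_S(i,z).$$
The variance of an indicator is at most its mean, so
$$0\ge\mathcal L\psi_i\ge-\ell-\frac{32}{t}\,\mathbb E_\pi d_a(i,z).$$

We have $\psi_i=\mathbb E_\pi[\phi_z+8d_a(i,z)]-tH(\pi)$, and the summand $z=i$ shows that $\psi_i\le\phi_i$. For $0<t<\tau$, the Lipschitz property of $\phi$ and (10) give
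$$8\,\mathbb E_\pi d_a(i,z)\le\mathbb E_\pi d_\mu(i,z)+\ell t\le4\,\mathbb E_\pi d_a(i,z)+7\ell t.$$
Hence $\mathbb E_\pi d_a(i,z)\le7\ell t/4$, and
$$-57\ell\le\mathcal L\psi_i\le0\qquad(0<t<\tau). \tag{12}$$

**Step 2: $U$ does not decrease in expectation before $\tau$.** Let $\Phi$ be the convolution of $\hat f$ with a smooth, compactly supported probability density. Define $U^\Phi$ like $U$, with $\Phi$ in place of $\hat f$.

The function $\Phi$ inherits (1), so $J_{ij}:=-\partial_i\partial_j\Phi\ge0$ for $i\ne j$. It is also unchanged by adding constants, so the rows of its Hessian sum to zero. Therefore
$$u^\top(\nabla^2\Phi)\,v=\sum_{i<j}J_{ij}(u_i-u_j)(v_i-v_j). \tag{13}$$

Put $v^S=e_S+\xi\,\partial_S\psi$. With the derivatives of $\Phi$ evaluated at $X(a)+\xi\psi$, the chain rule gives
$$\mathcal LU^\Phi=\mathbb E_\xi\Big[\xi\,\langle\nabla\Phi,\mathcal L\psi\rangle+\tfrac12\sum_Sa_S\,(v^S)^\top(\nabla^2\Phi)\,v^S\Big].$$

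If $S$ separates $i$ and $j$, then $|v^S_i-v^S_j|\ge1-8\epsilon\ge\frac12$. By (13), the second term is at least $\frac18\sum_{i<j}J_{ij}d_a(i,j)$.

For the first term, integrate by parts in $\xi$, and then use (11), (12) and (13):
$$\mathbb E_\xi\big[\xi\langle\nabla\Phi,\mathcal L\psi\rangle\big]=\mathbb E_\xi\Big[\frac{\epsilon^2-\xi^2}{2}\,\psi^\top(\nabla^2\Phi)\,\mathcal L\psi\Big]\ge-228\,\epsilon^2\ell\ \mathbb E_\xi\sum_{i<j}J_{ij}d_a(i,j).$$
Since $228\,\epsilon^2\ell=228/2500<\frac18$, we obtain $\mathcal LU^\Phi\ge0$ for $0<t<\tau$.

The derivatives $\partial_SU^\Phi$ are bounded, so the stochastic integral in Itô's formula has mean zero. Apply the formula between $t_0\wedge\tau$ and $T\wedge\tau$, and let $t_0\downarrow0$. Then let $\Phi\to\hat f$; the convergence is uniform because $\hat f$ is Lipschitz. For every $T>0$ we get
$$U(\mu,0)\le\mathbb E\,U\big(a(T\wedge\tau),\,T\wedge\tau\big). \tag{14}$$

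**Step 3: the contribution of a collapse.** We first show that
$$U(a,t)\le2rF(a)\qquad\text{for all }a\ge0,\ t\ge0. \tag{15}$$
Let $w=X(a)+\xi\psi$. By (11),
$$w_i-w_j\le X_i(a)-X_j(a)+d_a(i,j)=2\sum_{S\ni i}a_S\big(1-e_S(j)\big).$$
So $w$ is the coordinatewise maximum of the $r$ vectors $w^i=w_i\mathbf 1-2\sum_{S\ni i}a_S(\mathbf 1-e_S)$. Convexity and homogeneity give $\hat f(w^i)\le2F(a)$. By (1) and $\hat f\ge0$, we have $\hat f(w)\le\sum_i\hat f(w^i)$. This proves (15).

Now fix a pair $e$ with $d_\mu(e)>0$. For $t\le t_e$, put
$$\beta(t)=\frac1{t_e-t/2},\qquad Y_t=\exp\big(-\beta(t)\,d_{a(t)}(e)\big).$$
The process $d_{a(t)}(e)$ is itself a Feller diffusion, and $\beta'=\beta^2/2$. Hence $Y$ has zero drift. For any $S$, the product $a_SY$ has drift $-\beta\,\delta_S(e)\,a_SY\le0$, so it is a nonnegative supermartingale.

We have $Y_0=r^{-6}$. When $e$ collapses, $Y\ge r^{-3}$, because $\beta\le2/t_e$. Optional stopping at $\tau\wedge t_e$ gives
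$$\mathbb E\big[a_S(\tau);\ e\text{ collapses at }\tau\big]\le r^{-3}\mu_S .$$
Multiply by $f(S)$, sum over all $S$ and all pairs $e$, and use (15):
$$\mathbb E\big[U(a(\tau),\tau);\ \tau<\infty\big]\le2r\binom r2r^{-3}F(\mu)\le F(\mu). \tag{16}$$

**Step 4: large times.** Suppose that $a$ is supported on a single set $S$. By (11), $\psi$ equals a constant plus $\gamma e_S$, with $|\gamma|\le8a_S$. Then $a_S+\xi\gamma\ge0$, and so
$$U(a,t)=\mathbb E_\xi(a_S+\xi\gamma)f(S)=F(a).$$

For general $a$, let $R(a)$ be the sum of all its coordinates except a largest one. The function $U$ is Lipschitz in $a$, uniformly in $t$. Therefore $U(a,t)\le F(a)+C_fR(a)$, for a finite constant $C_f$ that does not depend on $t$. By independence and (9),
$$\mathbb E\,R(a(T))\le\sum_{S\ne S'}\mathbb E[a_{S'}(T)]\,\Pr[a_S(T)>0]\le2/T.$$
Since $F\ge0$ and $\mathbb E\,F(a(T))=F(\mu)$, it follows that
$$\mathbb E\big[U(a(T),T);\ \tau>T\big]\le F(\mu)+2C_f/T. \tag{17}$$

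Substitute (16) and (17) into (14), and let $T\to\infty$. This proves (8), and with it Theorem 3. □
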